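\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x_\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\snorm}[1]{\lVert#1\rVert_{\#}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{On a Sharp Threshold for the Guessed Sparsity in the\\
Alternating Projection Method with Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating projection method looks for an $s$-sparse solution of $Ax=b$ by projecting
in turn onto the solution set and onto the vectors with at most $s_g$ nonzero entries.
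The guess $s_g\ge s$ is its only parameter. We prove that simultaneous recovery of all
$s$-sparse vectors of polynomial dynamic range has a sharp threshold at
$s_g=\log_2\binom Ns$. Here $A$ is an $n\times N$ Gaussian matrix, the method starts from
the least norm solution, $(\log N)^{40}\le s\le N^{1-\alpha}$,
$s_g(\log N)^{40}\le n\le N/2$, and $N\to\infty$. If
$s_g\ge(1+\varepsilon)\log_2\binom Ns$, then with high probability every such vector is
recovered at a linear rate, so a nearly linear number of measurements is enough. If
$s_g\le(1-\varepsilon)\log_2\binom Ns$ and $n\le cN^{2/3}s^{1/3}$, then with high
probability there is such a vector for which the method finds only one of the $s$ nonzero
positions.
\end{abstract}

\section{Introduction}
A basic problem of compressive sensing is to recover a vector $\xs\in\R^N$ with at most $s$
nonzero entries from $b=A\xs$, where $A\in\R^{n\times N}$ and $n$ is much smaller than $N$.
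As $s$ is seldom known, one makes a guess $s_g\ge s$ and solves the feasibility problem
\begin{equation}\label{feas}
\text{find } x\in\R^N \quad\text{such that}\quad Ax=b,\quad \norm{x}_0\le s_g .
\end{equation}
The alternating projection (AP) algorithm projects in turn onto the two constraint sets in
(\ref{feas}). It has no step size and no penalty parameter. In
[Lai and Varghese, 2017\cite{LV17}] it is studied for matrix completion, with a guessed rank
which may differ from the true one, and then for sparse recovery, where it does well in
experiments. That paper asks why and when the algorithm converges. We take up this question
for sparse recovery.

The local behavior is well understood. Linear convergence near a solution is proved in
[Bauschke, Luke, Phan, and Wang, 2014\cite{BLPW14}], in
[Hesse, Luke, and Neumann, 2014\cite{HLN14}] and in \cite{LV17}. Theorem 7 of \cite{LV17}
asserts convergence from any initial guess under a null space condition. Its argument is
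local, however, and Theorem~\ref{below} below shows that the limit need not be $\xs$.

The published global results known to us need many measurements. Let $P$ be the orthogonal
projection onto the row space of $A$. In [Qiu and Dogand\v{z}i\'c, 2010\cite{QD10}] and in
\cite{HLN14}, recovery is proved when $\norm{Pz}^2>\norm{z}^2/2$ for all nonzero $2s$-sparse
$z$. Since $P$ has trace $n$, this forces $n>N/2$. For Gaussian $A$, one can also regard AP
as iterative hard thresholding (cf. [Blumensath and Davies, 2009\cite{BD09}]) with a step
which is too short by the factor $n/N$. The role of the step size for Gaussian matrices is
examined in [Cartis and Thompson, 2015\cite{CT15}]. A short step can be compensated by a
large guess, see [Jain, Tewari, and Kar, 2014\cite{JTK14}] and
[Liu and Barber, 2020\cite{LB20}]. These results ask for $s_g$ of order $(N/n)^2s$, and
\cite{LB20} shows that this cannot be improved for general objectives and starting points.
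As $n\ge s_g$, they apply only when $n$ is at least of order $N^{2/3}s^{1/3}$. By contrast,
$\ell_1$ minimization needs only about $s\log(N/s)$ measurements
(cf. [Cand\`es and Tao, 2005\cite{CT05}]).

We shall show that the guess decides on which side of this gap AP lies, and we find the
critical guess with its exact constant. It is the number of bits needed to write down the
support of $\xs$. The \emph{dynamic range} of a vector is the ratio of the largest to the
smallest modulus of its nonzero entries.

\begin{theorem}\label{main}
Fix $\alpha,\varepsilon\in(0,1)$ and $D\ge10$. Let $A\in\R^{n\times N}$ have independent
standard Gaussian entries, and let $y_k$ be the sparse iterates of AP started from the least
norm solution (Algorithm 1 below). Assume
\[
(\log N)^{40}\le s\le N^{1-\alpha},\qquad s\le s_g,\qquad s_g(\log N)^{40}\le n\le N/2 .
\]
There is $c_0=c_0(\varepsilon)>0$ such that the following hold with probability tending to
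one as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $s_g\ge(1+\varepsilon)\log_2\binom Ns$, then for every $s$-sparse $\xs$ of
dynamic range at most $N^D$,
\[
\norm{y_k-\xs}\le 2(\log N)\exp\Big(-\frac{kn}{25N}\Big)\norm{\xs}\quad\text{for all }k\ge0 .
\]
\item[(b)] If $s_g\le(1-\varepsilon)\log_2\binom Ns$ and $n\le c_0N^{2/3}s^{1/3}$, then there
is a vector $\xs$ with $s$ nonzero entries and dynamic range at most $N^D$ such that all the
$y_k$ vanish at $s-1$ of these entries.
\end{enumerate}
\end{theorem}

For instance, when $s=N^{a}$ and $n=N^{a'}$ with $0<a<a'<(2+a)/3$, the probability that AP
recovers all these vectors jumps from $0$ to $1$ at $s_g\sim(1-a)s\log_2N$, whatever the
value of $a'$. The exponent $40$ has not been optimized, and the result is an asymptotic one.

The reason for the threshold is as follows. Because the step is short, a missing entry of
$\xs$ can displace a wrong entry of $y_k$ only when the latter is close to zero. This
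happens when the wrong entry is about to change sign. Each time the larger entries of $\xs$
have been fitted, the smaller ones take over the residual, and each of the roughly $s_g$
wrong entries is driven to a new sign. For a given support, almost no sign changes with
probability about $2^{-s_g}$, and there are $\binom Ns$ supports.

The main difficulty in (a) is that the wrong entries have been selected by a long
discontinuous iteration which depends on all of $A$. We show that their signs are computed,
with few exceptions, by a small automaton which does not see the columns of $A$ belonging to
the missing entries. The rounding which produces this automaton is in the spirit of the
sandwiching of monotone branching programs in [Meka and Zuckerman, 2013\cite{MZ13}]. Part
(b) leads to a perceptron problem with sparse weights. We solve it approximately by a second
moment bound followed by concentration, a device from [Frieze, 1990\cite{F90}], and then
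exactly by a width estimate of the type in [Kashin, 1977\cite{K77}].

In \S 2 we state the algorithm and collect the properties of $P$ that we need. Its two
subsections treat guesses above and below the threshold, and end with Theorems~\ref{above}
and~\ref{below}, which contain parts (a) and (b). In \S 3 we comment on the assumptions and
pose an open problem.

\section{The Alternating Projection Algorithm with a Guessed Sparsity}
Let $\mathcal A=\{x: Ax=b\}$ and let $\mathcal P_{\mathcal A}$ be the projection onto
$\mathcal A$. We write $z(j)$ for the entries of a vector $z$, $z_S$ for its restriction to
$S$ (extended by zero when convenient), and $\one_S$ for the indicator vector of $S$.
Euclidean and spectral norms are denoted by $\norm{\cdot}$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1:} Alternating Projection with Guessed Sparsity $s_g$\\[2pt]
Set $y_0=0$ and $S_0=\emptyset$. For $k=0,1,2,\dots$\\
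\hspace*{1em}\textbf{Step 1:} $x_{k+1}=\mathcal P_{\mathcal A}(y_k)$.\\
\hspace*{1em}\textbf{Step 2:} $y_{k+1}=(x_{k+1})_{S_{k+1}}$, where $S_{k+1}$ indexes $s_g$
entries of $x_{k+1}$ of largest modulus.
\end{minipage}}
\end{center}
Ties may be broken in any way. This is Algorithm 2 of \cite{LV17} with the least norm
solution $x_1$ in place of a random initial point of $\mathcal A$. It is the counterpart of
the zero filled initial guess used there for matrix completion.

Put $m=s_g$ and $L=\log N$. Throughout, $A$ is Gaussian, $N$ is large, and
\begin{equation}\label{standing}
L^{40}\le s\le m,\qquad mL^{40}\le n\le N/2 .
\end{equation}
The letters $C,c$ denote positive constants which depend at most on $\alpha$ and
$\varepsilon$, and w.h.p. means with probability tending to one. Set
\[
\eta=\frac nN,\qquad q=1-\eta,\qquad \sigma=\sqrt{\frac qn},\qquad W=\frac1\eta P-I,\qquad
\theta=C_1\sqrt{\frac{mL}{n}},
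\]
where $C_1$ is a large absolute constant. Thus $\theta\le L^{-19}$ and
$\theta\le C\sigma\sqrt{mL}$. With $e_k=\xs-y_k$ and $f_k=We_k$, Step 1 reads
\begin{equation}\label{step}
x_{k+1}=y_k+Pe_k=qy_k+\eta(\xs+f_k).
\end{equation}
We shall use the norm $\snorm z=\max_{|S|\le3m}\norm{z_S}$. Observe that
\begin{equation}\label{count}
\#\{j:|z(j)|>\lambda\}\le\snorm z^2/\lambda^2\qquad\text{whenever }\snorm z^2/\lambda^2<3m .
\end{equation}

\begin{lemma}\label{random}
On an enlarged probability space there are matrices $G_T\in\R^{T^c\times T}$, one for each
set $T$ of size $s$, such that each $G_T$ has independent standard Gaussian entries and the
following hold w.h.p.
\begin{enumerate}
\item[(a)] $\snorm{Wz}\le\theta\norm z$ for all $3m$-sparse $z$.
\item[(b)] $W_{SS^c}W_{S^cS}=(q/\eta)(I+O(\theta))$ in spectral norm, for all $S$ with $|S|\le m$.
\item[(c)] For all $T$, all $2m$-sparse $z$ and all $v\in\R^T$,
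\begin{equation}\label{gauss}
\snorm{\sigma^{-1}(Wz)_{T^c}-G_Tv}\le C\sqrt{mL}\,\big(\norm{z-v}+\theta\norm v\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The projection $P$ is uniformly distributed among those of rank $n$. For a fixed unit vector
$z$ and $0<t<1$ we therefore have $\mathbb P(|\langle z,Wz\rangle|>t)\le2e^{-cnt^2}$
(cf. \cite[\S5.3]{V18}). A union bound over $1/4$-nets of the coordinate subspaces, as in
\cite{BDDW08}, gives $\norm{W_{UU}}\le\theta$ for all $|U|\le6m$. This implies (a). Since
$P^2=P$, the matrix in (b) equals
$\eta^{-2}P_{SS}(I-P_{SS})=\eta^{-1}(I+W_{SS})(qI-\eta W_{SS})$, and (b) follows.

Let $W_{T^cT}=Q_T\Gamma_T$ be the polar decomposition. The law of $W_{T^cT}$ is invariant
under rotations of $\R^{T^c}$, so $Q_T$ is a uniformly distributed isometry. Let $H$ be one
$s\times s$ Wishart matrix with $N-s$ degrees of freedom, independent of $A$. Then each
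$G_T=Q_TH^{1/2}$ is standard Gaussian. W.h.p. $H=N(I+O(\theta))$, and then (b) gives
$G_T=\sigma^{-1}W_{T^cT}(I+O(\theta))$ for all $T$. Now (c) follows from (a).
\end{proof}

From now on we work on the event of Lemma~\ref{random}.

\subsection{Convergence of Algorithm 1 When $s_g>\log_2\binom Ns$}
It costs nothing to treat an arbitrary nonempty family $\mathcal T$ of $s$-element sets,
fixed before $A$ is drawn. In this subsection we assume
\begin{equation}\label{large}
m\ge(1+\varepsilon)\log_2|\mathcal T|\qquad\text{and}\qquad m\ge s(\log L)^2 .
\end{equation}
We use the parameters
\[
K=\lfloor L^2/\eta\rfloor,\qquad \Xi=L^3,\qquad \gamma=L^{-3},\qquad h=L^{-10},\qquad
B=\lceil h/\eta\rceil .
\]
The steps $pB,\dots,(p+1)B-1$ form the $p$th \emph{window}. Note that $(B-1)\eta<h$ and
$K/B\le L^{12}$. We also fix $\delta=\delta(\varepsilon)\in(0,1)$ so small that, for large $N$,
\begin{equation}\label{delta}
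\binom{\lfloor(1+\delta)m\rfloor}{\lceil(1-\delta)m\rceil}
\Big(\frac12+\frac3L\Big)^{(1-\delta)m}\le2^{-(1-\varepsilon/4)m}.
\end{equation}

Let $\xs$ be supported in $T\in\mathcal T$. By scaling we may take $\norm{\xs}=1$. For
$i\in T$ let $\tau_i$ be the last $k\le K$ with $i\notin S_k$. For $0\le k\le K$ define
$d_k\in\R^T$, and the related quantities, by
\[
d_k(i)=q^{(k-\tau_i)_+}\xs(i),\qquad r_k=\norm{d_k},\qquad \xi_k=\frac{f_k}{\sigma r_k},\qquad
\phi(j)=\max_{k\le K}|\xi_k(j)| .
\]
Clearly $r_0=1$ and $qr_k\le r_{k+1}\le r_k$. Our first result says that the error follows
the profile $d_k$.

\begin{lemma}\label{shadow}
We have $\norm{e_k-d_k}\le7L^2\theta\,r_k\le hr_k$ for $k\le K$. Moreover,
\begin{equation}\label{incr}
\snorm{\xi_{k+1}-\xi_k}\le C\eta\sqrt{mL}\quad(k<K),\qquad \snorm\phi\le CL^{5/2}\sqrt m .
\end{equation}
In particular, $\phi(j)>\Xi$ for at most $Cm/L$ indices $j$.
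\end{lemma}
\begin{proof}
Given $j$ and $k\ge1$, let $l_0$ be the last $l<k$ with $j\notin S_l$. By (\ref{step}),
\begin{equation}\label{sum}
x_k(j)=(1-q^{k-l_0})\xs(j)+\eta\sum_{l=l_0}^{k-1}q^{k-1-l}f_l(j).
\end{equation}
Put $\Lambda=\max_{k\le K}\norm{e_k-d_k}/r_k$ and $\psi(j)=2\eta\sum_{l<K}|f_l(j)|/r_l$.
Lemma~\ref{random}(a) gives $\snorm\psi\le2L^2\theta(1+\Lambda)$. Since
$q^{k-1-l}r_l\le2r_k$, the last term of (\ref{sum}) has modulus at most $r_k\psi(j)$. Hence
$|e_k(j)-d_k(j)|\le r_k\psi(j)$ if $j\notin T$, and also if $j\in T$ and $k\ge\tau_j$.

Now let $i\in T$ and $k<\tau_i$, so that $|e_k(i)-d_k(i)|=|y_k(i)|$. Suppose $i\in S_k$, and
let $k'>k$ be the next time with $i\notin S_{k'}$. The set $S_{k'}$ has at least $m-s\ge s$
elements outside $T$, and each of them was preferred to $i$. Thus
$|x_{k'}(i)|\le r_{k'}\snorm\psi/\sqrt s$. Formula (\ref{sum}) holds at $k$ and at $k'$ with
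the same $l_0$, and $1-q^{k-l_0}\le1-q^{k'-l_0}$. It follows that
\[
|y_k(i)|\le r_k\big(2\psi(i)+\snorm\psi/\sqrt s\big).
\]
Summing over $T\cup S_k$, we get $\Lambda\le3\snorm\psi\le6L^2\theta(1+\Lambda)$. This proves
the first claim.

Since $y_{k+1}$ is a best $m$-sparse approximation of $x_{k+1}$,
\[
\norm{y_{k+1}-y_k}\le2\norm{(x_{k+1}-y_k)_{S_k\cup S_{k+1}}}\le2\eta(1+\theta)\norm{e_k}\le3\eta r_k .
\]
So $\norm{e_{k+1}/r_{k+1}-e_k/r_k}\le C\eta$, and Lemma~\ref{random}(a) gives the first bound
in (\ref{incr}). The second follows from $\phi\le|\xi_0|+\sum_k|\xi_{k+1}-\xi_k|$, and the
last claim from (\ref{count}).
\end{proof}

Step 2 truncates all entries at a common level. Here a \emph{truncation of $t\in\R$ at level
$\lambda\ge0$} is $t$ if $|t|>\lambda$, is $0$ if $|t|<\lambda$, and is either of them if
$|t|=\lambda$. Truncation is odd, and it is monotone:
\begin{equation}\label{mono}
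\text{if $t<t'$, every truncation of $t$ is at most every truncation of $t'$ at the same level.}
\end{equation}
Call $j\notin T$ \emph{frozen} on an interval of times if $y_k(j)$ is nonzero and has the
same sign for all $k$ in that interval. The next lemma shows that only frozen indices can
keep the true ones out.

\begin{lemma}\label{renewal}
Let $0\le k_0\le k_2\le K$. If at most $(1-\delta/4)m$ indices are frozen on $[k_0,k_2]$, then
\[
\norm{(\xs)_{\{i:\,\tau_i>k_2\}}}\le CL^{-15}r_{k_0}.
\]
\end{lemma}
\begin{proof}
It suffices to prove that $\tau_i\le k_2$ whenever
\begin{equation}\label{visible}
|\xs(i)|>5L^2\sigma(\phi(i)+\Xi)r_{k_0},
\end{equation}
because by (\ref{incr}) the other entries have total norm at most $CL^5\sqrt{m/n}\,r_{k_0}$.
Let $i$ satisfy (\ref{visible}), say with $\xs(i)>0$. For $1\le a\le K$ we have
$1-q^a\ge\eta a/(2L^2)$. Taking $a=k-l_0$ in (\ref{sum}) gives
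\[
x_k(i)\ge\eta a\Big(\frac{\xs(i)}{2L^2}-2\sigma\phi(i)r_k\Big).
\]
Hence $y_k(i)\ge0$ for $k_0\le k\le K$.

Fix $k$ with $k_2<k\le K$. Only $o(m)$ indices lie in $T$ or have $\phi>\Xi$. So $S_k$
contains an index $j\notin T$ which is not frozen and has $\phi(j)\le\Xi$. Choose
$\varsigma=\pm1$ with $\varsigma x_k(j)=|x_k(j)|$. As $j$ is not frozen, there is
$l_1\in[k_0,k_2]$ with $\varsigma y_{l_1}(j)\le0\le y_{l_1}(i)$. By (\ref{visible}),
$\varsigma f_l(j)<\xs(i)+f_l(i)$ for $k_0\le l\le K$. Induction from $l_1$, using
(\ref{step}) and (\ref{mono}), gives $\varsigma x_l(j)<x_l(i)$ and
$\varsigma y_l(j)\le y_l(i)$ for $l_1<l\le k$. Thus $x_k(i)>|x_k(j)|$, and therefore
$i\in S_k$. As $k$ was arbitrary, $\tau_i\le k_2$.
\end{proof}

To count frozen indices we must predict the signs of $y_k$. They depend on up to $K$
truncation levels, and $K$ may be far larger than $m$, so a union bound over the levels is
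not possible. The following lemma removes this obstacle.

Let $1\le M\le L^{12}$. Given weights $0<\omega_0\le\dots\le\omega_{MB-1}$, levels
$\lambda_l\ge0$ and a word $a=(a_0,\dots,a_{M-1})\in\R^M$, set $u_0=0$, let $u_{l+1}$ be the
truncation of $u_l+\omega_la_{\lfloor l/B\rfloor}$ at level $\lambda_l$ (with ties sent to
zero), and put $\Psi(a)=u_{MB}$. Let $\mathcal Q=\gamma\mathbb Z\cap[-2\Xi,2\Xi]$.

\begin{lemma}\label{automaton}
There is a family $\mathfrak W_M$ of at most $\exp(L^{38})$ subsets of $\mathcal Q^M$ with
the following property. For any weights and levels as above, some
$\mathcal W\in\mathfrak W_M$ satisfies
\[
\Psi(a)>0\ \Longrightarrow\ a\in\mathcal W\ \Longrightarrow\ \Psi(a+\gamma\one)>0
\qquad\text{for all }a\in\mathcal Q^M .
\]
\end{lemma}
\begin{proof}
Let $\Phi_p(u,t)$ be the state after window $p$ when the state before it is $u$ and the
letter is $t$. It is nondecreasing in both variables. Let $\Omega_p$ be the total weight of
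window $p$, which is nondecreasing in $p$. Put
$U_p=3\Xi(\Omega_0+\dots+\Omega_p)\le3\Xi M\Omega_p$ and $U_{-1}=0$. If $|u|\le U_{p-1}$ and
$|t|\le3\Xi$, then $|\Phi_p(u,t)|\le U_p$. Let $\zeta=\gamma/(3\Xi M)$,
$\mathcal G_{-1}=\{0\}$ and
\[
\mathcal G_p=\big(\{0\}\cup\{\pm(\gamma\Omega_p/B)(1+\zeta)^i:\ i=0,1,\dots\}\big)\cap[-U_p,U_p].
\]
Since $B\le N$, we have $|\mathcal G_p|\le C\zeta^{-1}\log(B/\zeta)\le CL^{19}$.

We claim that for $u\in\mathcal G_{p-1}$ and $t\in\mathcal Q$, the interval
$[Y,Y']=[\Phi_p(u,t),\Phi_p(u,t+\gamma)]$ meets $\mathcal G_p$. This is clear if it contains
zero. Suppose $Y>0$; the case $Y'<0$ is symmetric. Take the longest final run of steps in
the window at which the lower trajectory has a positive output, and let $\Omega$ be the total
weight of this run. The last weight of a window is its largest, so $\Omega\ge\Omega_p/B$.
Neither trajectory is set to zero during the run, so $Y'-Y\ge\gamma\Omega$. If the run is
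the whole window, then $Y\le3\Xi M\Omega$. Otherwise the lower trajectory enters the run
from a nonpositive state, and $Y\le3\Xi\Omega$. In both cases $Y'\ge(1+\zeta)Y$ and
$Y'\ge\gamma\Omega_p/B$, which proves the claim.

Choosing a point in each of these intersections defines maps
$\mathcal G_{p-1}\times\mathcal Q\to\mathcal G_p$, that is, a finite automaton which reads
the word $a$. By monotonicity and induction on $p$, its final state lies between $\Psi(a)$
and $\Psi(a+\gamma\one)$. Let $\mathcal W$ be the set of words with a positive final state.
Once the states are labeled by integers, $\mathcal W$ is determined by $M$ transition tables
and a set of accepting labels. As $|\mathcal Q|\le5L^6$, there are at most
$\exp(CL^{12+19+6}\log L)\le\exp(L^{38})$ possibilities.
\end{proof}

Next we discretize the profile. We can write $d_k(i)=\pm\exp(-\nu_i-(t_k-t_{\tau_i})_+)$,
where $\nu_i=-\log|\xs(i)|$ and $t_k=k\log(1/q)\le2L^2$. Replace the $i$th coordinate by zero
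if $\nu_i>3L^2$, and otherwise round $\nu_i$ and $t_{\tau_i}$ to multiples of $h$. Since
$r_k\ge e^{-2L^2}$, the resulting \emph{rounded profile} satisfies
\begin{equation}\label{round}
\norm{\tilde d_k-d_k}\le Chr_k\qquad(k\le K).
\end{equation}
For a given $T$, all rounded profiles belong to a fixed list of length $L^{Cs}$.

\begin{definition}
A \emph{test} consists of a set $T\in\mathcal T$, a rounded profile on $T$, a nonempty set
$F\subseteq T$, a vector $\tilde w$ from a fixed $h$-net of size at most $(3/h)^s$ of the
unit sphere of $\R^F$, an integer $1\le M\le K/B$, and a set $\mathcal W\in\mathfrak W_M$.
Put $\tilde v_p=(\tilde d_{pB})_{T\setminus F}/\norm{\tilde d_{pB}}$ for $0\le p<M$. We
require that there be a vector $v^\circ\in\R^T$ with
\begin{equation}\label{direction}
\norm{v^\circ}\le6L^2\qquad\text{and}\qquad\langle v^\circ,\tilde v_p\rangle\ge1\ \text{ for all }p<M .
\end{equation}
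\end{definition}

The collection of tests does not depend on $A$. By (\ref{standing}) and (\ref{large}), its
size is at most
\begin{equation}\label{ntests}
|\mathcal T|\exp(Cs\log L)\le2^{(1-\varepsilon/2+o(1))m}.
\end{equation}
With a test we associate two sets $\mathcal E^-\subseteq\mathcal E^+$, given by
\[
\mathcal E^\pm=\{g\in\R^T:\text{ there is }a\in\mathcal W\text{ with }
\langle g,\tilde v_p\rangle\ge a_p\mp3\gamma\text{ for all }p<M\}.
\]
Let $g_j$, $j\notin T$, be the rows of $G_T$. The \emph{predicted sign} of $j$ is
$\chi_j=1\{g_j\in\mathcal E^-\}-1\{-g_j\in\mathcal E^-\}$.

\begin{lemma}\label{tests}
W.h.p. the following holds for every test. If $g_j$ or $-g_j$ lies in $\mathcal E^-$ for at
most $(1+\delta)m$ indices $j$, then
\begin{enumerate}
\item[(i)] $g_j$ or $-g_j$ lies in $\mathcal E^+\setminus\mathcal E^-$ for at most
$\delta m/2$ indices $j$;
\item[(ii)] at most $(1-\delta)m$ indices satisfy $\chi_j\ne0$ and
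$\chi_j\langle g_j,\tilde w\rangle\ge-3/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a test, and let $\mu^\pm$ be the standard Gaussian measure of $\mathcal E^\pm$. If
$(N-s)\mu^-\ge8m$, then by the Chernoff bound the hypothesis has probability at most
$e^{-m}$. So we may assume $\mu^-\le16m/N$.

Put $z=6\gamma v^\circ$. Then $\norm z\le36/L$ and $\mathcal E^++z\subseteq\mathcal E^-$. For
a standard Gaussian vector $g$ we have $\langle g,z\rangle\le2\norm z\sqrt L$ with
probability at least $1-N^{-2}$. A change of variables gives
\[
\mu^-\ge\mathbb E\big[1\{g\in\mathcal E^+\}\,e^{-\langle g,z\rangle-\norm z^2/2}\big]
\ge e^{-C/\sqrt L}(\mu^+-N^{-2}).
\]
Hence $\mu^+-\mu^-\le Cm/(N\sqrt L)$. The count in (i) is thus binomial with mean at most
$Cm/\sqrt L$. It exceeds $\delta m/2$ with probability at most
$(C/(\delta\sqrt L))^{\delta m/2}\le e^{-m}$.

The hypothesis and the signs $\chi_j$ depend only on the columns of $G_T$ in $T\setminus F$.
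Given these columns, the numbers $\langle g_j,\tilde w\rangle$ are independent standard
Gaussian variables. Under the hypothesis at most $(1+\delta)m$ of the $\chi_j$ are nonzero,
and each of these indices is counted in (ii) with probability at most $1/2+3/L$. By
(\ref{delta}), (ii) then fails with probability at most $2^{-(1-\varepsilon/4)m}$. A union
bound with (\ref{ntests}) finishes the proof.
\end{proof}

\begin{lemma}\label{progress}
Let $\Delta=\lceil12(\log L)/\eta\rceil$. On the events of Lemmas~\ref{random}
and~\ref{tests}, we have $r_{k_1+2\Delta}\le r_{k_1}/L$ whenever $0\le k_1\le K-2\Delta$.
\end{lemma}
\begin{proof}
Suppose not. Put $\rho=r_{k_1}$, $k_2=k_1+\Delta$, $F=\{i\in T:\tau_i\ge k_1\}$ and
$F'=\{i\in T:\tau_i>k_2\}\subseteq F$. Since
$r_{k_2+\Delta}\le\norm{(\xs)_{F'}}+q^\Delta\rho$ and $q^\Delta\le L^{-12}$, we have
\begin{equation}\label{plateau}
\frac{\rho}{2L}\le\norm{(\xs)_{F'}}\le\norm{(\xs)_F}\le\rho .
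\end{equation}
Let $k_0=MB$ be the first multiple of $B$ with $r_{k_0}\le\rho/h$. Then $k_0\le k_1$, because
$r_k$ varies by a factor of at most $2$ within a window. We shall show that at most
$(1-\delta/4)m$ indices are frozen on $[k_0,k_2]$. Lemma~\ref{renewal} then gives
$\norm{(\xs)_{F'}}\le CL^{-5}\rho$, contrary to (\ref{plateau}). If $k_0=0$, no index is
frozen because $y_0=0$. So let $M\ge1$.

\emph{Step 1: the signs at time $k_0$.} Form the vectors $\tilde v_p$ from the rounded
profile of this run and the set $F$. For $p<M$ we have $\norm{(d_{pB})_F}\le\rho<hr_{pB}$.
Together with (\ref{round}), this gives
\begin{equation}\label{vp}
\norm{\tilde v_p-d_{pB}/r_{pB}}\le Ch .
\end{equation}
For $l\le k$ we have $\langle d_l,d_k\rangle\ge r_k^2$, and so
$\langle d_l/r_l,d_k/r_k\rangle\ge q^{k-l}$. Let $v^\circ=5\sum_ld_l/r_l$, where $l$ runs
over the multiples of $\lceil1/\eta\rceil$ in $[0,K]$. Then $\norm{v^\circ}\le6L^2$ and
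$\langle v^\circ,d_k/r_k\rangle\ge5q^{1/\eta}\ge5/4$ for all $k\le K$. By (\ref{vp}),
condition (\ref{direction}) holds.

By Lemma~\ref{shadow}, (\ref{gauss}) and (\ref{vp}), for each $p<M$ the vector with entries
\[
\max_{pB\le l<(p+1)B}|\xi_l(j)-\langle g_j,\tilde v_p\rangle|,\qquad j\notin T,
\]
has $\#$-norm at most $Ch\sqrt{mL}$. By (\ref{count}), at most $CmL^{-13}$ of its entries
exceed $\gamma$. There are at most $L^{12}$ windows. Hence all but $Cm/L$ indices
$j\notin T$ satisfy
\begin{equation}\label{normal1}
\phi(j)\le\Xi\qquad\text{and}\qquad
|\xi_l(j)-\langle g_j,\tilde v_{\lfloor l/B\rfloor}\rangle|\le\gamma\quad\text{for all }l<k_0 .
\end{equation}

For $j\notin T$, formula (\ref{step}) shows that $q^{-l-1}y_{l+1}(j)$ is a truncation of
$q^{-l}y_l(j)+\omega_l\xi_l(j)$ at a level $\lambda_l$ which does not depend on $j$. The
weights $\omega_l=\eta\sigma q^{-l-1}r_l$ are nondecreasing. Take the set $\mathcal W$ given
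by Lemma~\ref{automaton} for these weights and levels. We claim that, for $j$ satisfying
(\ref{normal1}) and either choice of sign,
\begin{equation}\label{sandwich}
\pm g_j\in\mathcal E^-\ \Longrightarrow\ \pm y_{k_0}(j)>0\ \Longrightarrow\ \pm g_j\in\mathcal E^+ .
\end{equation}
By oddness it is enough to consider the sign $+$. If $a\in\mathcal W$ witnesses
$g_j\in\mathcal E^-$, then $\xi_l(j)>a_{\lfloor l/B\rfloor}+\gamma$ for all $l<k_0$. So
$q^{-k_0}y_{k_0}(j)\ge\Psi(a+\gamma\one)>0$ by (\ref{mono}). Next suppose $y_{k_0}(j)>0$.
Choose $a\in\mathcal Q^M$ with $\gamma<a_p-\langle g_j,\tilde v_p\rangle\le2\gamma$. Then
$a_{\lfloor l/B\rfloor}>\xi_l(j)$ for all $l<k_0$, so $\Psi(a)>0$ by (\ref{mono}). Thus
$a\in\mathcal W$ and $g_j\in\mathcal E^+$.

\emph{Step 2: the signs at time $k_2$.} Put
\[
z=\Big(q^\Delta y_{k_1}+\eta\sum_{l=k_1}^{k_2-1}q^{k_2-1-l}f_l\Big)_{T^c},\qquad
\bar d=\eta\sum_{l=k_1}^{k_2-1}q^{k_2-1-l}d_l,\qquad \beta=\norm{\bar d_F}.
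\]
If $j$ is frozen, then $y_{k_2}(j)=z(j)$. On $F'$ we have $\bar d=(1-q^\Delta)\xs$, so
$\rho/(3L)\le\beta\le\rho$. On $T\setminus F$ we have $\bar d=\eta\Delta q^{\Delta-1}d_{k_1}$,
which has norm at most $h\rho$. Choose $\tilde w$ in the net within $h$ of $\bar d_F/\beta$,
so that $\norm{\bar d-\beta\tilde w}\le2h\rho$. This completes the choice of a test.

Lemma~\ref{shadow} gives $q^\Delta\norm{(y_{k_1})_{T^c}}\le7h\theta\rho$. Applying
(\ref{gauss}) to the pairs $(e_l,d_l)$ and $(0,\bar d-\beta\tilde w)$, we obtain
$\snorm{\sigma^{-1}z-\beta G_T\tilde w}\le Ch\rho\sqrt{mL}$. By (\ref{count}), all but $m/L$
indices $j\notin T$ satisfy
\begin{equation}\label{normal2}
|\sigma^{-1}z(j)-\beta\langle g_j,\tilde w\rangle|\le\rho/L^2\le3\beta/L .
\end{equation}

\emph{Step 3: counting.} Since $y_{k_0}$ is $m$-sparse, the first implication in
(\ref{sandwich}) shows that the hypothesis of Lemma~\ref{tests} holds. Let $j$ be a frozen
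index which satisfies (\ref{normal1}) and (\ref{normal2}) and is not counted in
Lemma~\ref{tests}(i). By (\ref{sandwich}), $\chi_j=\sign y_{k_0}(j)=\sign z(j)\neq0$. By
(\ref{normal2}), $j$ is then counted in Lemma~\ref{tests}(ii). The number of frozen indices
is therefore at most $(1-\delta)m+\delta m/2+Cm/L\le(1-\delta/4)m$.
\end{proof}

The main result of this subsection now follows.

\begin{theorem}\label{above}
Let $A$ be Gaussian and assume (\ref{standing}) and (\ref{large}). W.h.p., for every $\xs$
supported in a member of $\mathcal T$ and every $k\ge0$, Algorithm 1 satisfies
\[
\norm{x_{k+1}-\xs}\le\norm{y_k-\xs}\le\max\big\{2Le^{-\eta k/25},\ e^{-L^2/30}\big\}\norm{\xs}.
\]
The term $e^{-L^2/30}$ can be omitted if the dynamic range of $\xs$ is at most $e^{L^2/40}$.
\end{theorem}
\begin{proof}
The first inequality holds because $\xs-x_{k+1}=(I-P)e_k$. Let $\norm{\xs}=1$. Since
$2\eta\Delta\le25\log L$, Lemmas~\ref{shadow} and~\ref{progress} give
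$\norm{e_k}\le2r_k\le2Le^{-\eta k/25}$ for $k\le K$. The distance
$\dist(y_k,\mathcal A)=\norm{Pe_k}$ does not increase under alternating projections, and
$\norm{Pe_k}^2=\eta(1+O(\theta))\norm{e_k}^2$. So $\norm{e_k}\le2\norm{e_K}\le e^{-L^2/30}$
for $k\ge K$.

Under the bound on the dynamic range, the nonzero entries of $\xs$ have modulus at least
$3e^{-L^2/30}$. For $k\ge K$ the set $S_{k+1}$ then contains the support of $\xs$. Hence
$e_{k+1}=(qe_k-\eta f_k)_{S_{k+1}}$ and
$\norm{e_{k+1}}\le(q+\eta\theta)\norm{e_k}\le e^{-\eta/25}\norm{e_k}$.
\end{proof}

If $\mathcal T$ consists of all $s$-element sets and $s\le N^{1-\alpha}$, then
$\log_2|\mathcal T|\ge\alpha sL$, so the first condition in (\ref{large}) implies the second.
This proves Theorem~\ref{main}(a).

\subsection{Failure of Algorithm 1 When $s_g<\log_2\binom Ns$}
Let $g$ be a standard Gaussian variable. Fix $\kappa=\kappa(\varepsilon)>0$ so small that
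$p_\kappa=\mathbb P(g\ge\kappa)$ satisfies $(2p_\kappa)^{-2}\le1+\varepsilon/4$, and put
$c_0=(\kappa^2/128)^{1/3}$. In this subsection we assume
\begin{equation}\label{small}
s\le N^{1-\alpha},\qquad m\le(1-\varepsilon)\log_2\binom Ns,\qquad n\le c_0N^{2/3}s^{1/3}.
\end{equation}
In particular $\eta=o(1)$ and $m\le2sL\le N^{1-\alpha/2}$. Our vector $\xs$ will have one
large entry, which determines $S_1$, and $s-1$ small entries, chosen so that no sign on
$S_1$ ever changes.

Let $\bfe$ be the first coordinate vector and $w=W\bfe$. Let $J$ consist of the $m-1$ indices
$j\ge2$ with the largest $|w(j)|$, and put
\[
S=\{1\}\cup J,\qquad R=S^c,\qquad \varsigma_j=\sign w(j),\qquad w_*=\min_{j\in J}|w(j)| .
\]
By rotation invariance and Lemma~\ref{random}(b), the vector $(w(j))_{j\ge2}$ is a standard
Gaussian vector multiplied by a scalar which is $\sigma(1+o(1))$ w.h.p. Hence w.h.p.
\begin{equation}\label{order}
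c\sigma\sqrt L\le w_*\le\max_{j\ge2}|w(j)|\le2\sigma\sqrt L,\qquad
w_*-\norm{w_R}_\infty\ge\sigma N^{-3},
\end{equation}
where the last bound follows from a union bound over pairs of indices.
Lemma~\ref{random}(b) also gives $\norm{w_R}^2=(q/\eta)(1+O(\theta))$. Therefore
\begin{equation}\label{flat}
\norm{w_J}_\infty\le Cm^{-1/2}\norm{w_J},\qquad \norm{w_R}_\infty\le C\sqrt{L/N}\,\norm{w_R}.
\end{equation}
Given $w$, the law of $P$ is invariant under conjugation by the orthogonal matrices which
fix $\bfe$ and $w$. We shall use this for the matrices $1\oplus O_J\oplus O_R$ with
$O_Jw_J=w_J$ and $O_Rw_R=w_R$.

For $z\in\R^N$, let $x_k[z]$ and $y_k[z]$ be the iterates of Algorithm 1 for $b=Az$ when
every $S_k$, $k\ge1$, is replaced by $S$. They are linear in $z$. Define
\[
\gap(x)=\min_{j\in J}\varsigma_jx(j)-\norm{x_R}_\infty .
\]
This function is positively homogeneous and superadditive, and
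$\gap(x)\ge-2\norm x_\infty$. We first study the large entry.

\begin{lemma}\label{spike}
W.h.p., $\gap(x_k[\bfe])>0$ for $1\le k\le21L/\eta$, and $\gap(x_k[\bfe])\ge N^{-6}$ for
$1\le k\le4L/\eta$.
\end{lemma}
\begin{proof}
For $k=1$ the gap is at least $\eta\sigma N^{-3}\ge N^{-4}$ by (\ref{order}). Let
$2\le k\le21L/\eta$, $t=\eta k/q$ and $E=I-(\eta/q)W_{SS}$. Then $\bfe-y_k[\bfe]=q^kE^k\bfe$,
and so
\[
(x_k[\bfe])_J=q^k(tw_J-z),\qquad (x_k[\bfe])_R=\eta q^{k-1}(w_R+z'),
\]
where $z=((E^k-I+tW_{SS})\bfe)_J$ and $z'=W_{RS}(E^{k-1}-I)\bfe$. Since $t\theta\le1$, the
binomial theorem and Lemma~\ref{random} give $\norm z\le t^2\theta^2$ and
$\norm{z'}\le Ct\theta/\sqrt\eta$.

Conjugation by $1\oplus O_J\oplus O_R$ replaces $z$ by $O_Jz$ and $z'$ by $O_Rz'$. Given $w$,
the component of $z$ orthogonal to $w_J$ thus has a uniformly distributed direction in
$w_J^\perp$, and the same holds for $z'$ and $w_R$. A given coordinate of a uniform unit
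vector in a $d$-dimensional subspace exceeds $C\sqrt{L/d}$ in modulus with probability at
most $N^{-5}$. Together with (\ref{flat}) and (\ref{order}), this shows that w.h.p., for all
these $k$,
\[
\norm z_\infty\le C\sqrt{L/m}\;t^2\theta^2=o(tw_*),\qquad
\norm{z'}_\infty\le Ct\theta\sqrt{L/n}=o(w_*).
\]
Hence $\gap(x_k[\bfe])\ge\eta q^{k-1}w_*\big((1-o(1))k-1-o(1)\big)\ge\frac12\eta q^{k-1}w_*$.
Finally $\eta w_*\ge2/N$, and $q^{k-1}\ge N^{-5}$ when $\eta k\le4L$.
\end{proof}

We turn to the small entries. For $v\in\R^R$ the iterates $y_k[v]$ and $x_k[v]$ converge,
since $\norm{I-P_{SS}}\le1-\eta/2$. The first limit is $y_\infty[v]=(I+W_{SS})^{-1}W_{SR}v$.
In terms of the linear map $\Theta v=W(v-y_\infty[v])$, the second is given by
\begin{equation}\label{limit}
(x_\infty[v])_S=(\Theta v)_S,\qquad (x_\infty[v])_R=\eta\,(v+\Theta v)_R .
\end{equation}
If $v$ is $s$-sparse, Lemma~\ref{random}(a) yields $\norm{y_\infty[v]}\le2\theta\norm v$, and
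hence
\begin{equation}\label{Theta}
\begin{gathered}
\snorm{\Theta v}\le2\theta\norm v,\qquad \snorm{\Theta v-Wv}\le2\theta^2\norm v,\\
\norm{x_\infty[v]}\le2\norm v,\qquad \norm{x_k[v]-x_\infty[v]}\le(1-\eta/2)^{k-1}\norm v .
\end{gathered}
\end{equation}
Define $Z:\R^R\to\R^J$ by $(Zv)(j)=\varsigma_j(\Theta v)(j)$. We want a sparse $v$ for which
all entries of $Zv$ are large and positive.

\begin{lemma}\label{Zlemma}
On an enlarged probability space there is a matrix $G\in\R^{R\times J}$, standard Gaussian
given $w$, such that w.h.p. $\norm{Zv-\sigma G^\top v}\le C\theta^2\norm v$ for all
$s$-sparse $v\in\R^R$.
\end{lemma}
\begin{proof}
Let $\hat w=w_R/\norm{w_R}$ and $z=W_{JR}\hat w$. The vector $W_{JR}w_R$ is an off-diagonal
block of the matrix in Lemma~\ref{random}(b), so $\norm z\le C\theta/\sqrt\eta$. Write
$W_{RJ}=\hat wz^\top+Q\Gamma$, where $Q\Gamma$ is a polar decomposition. Then
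$\Gamma^2=W_{JR}W_{RJ}-zz^\top=(q/\eta)(I+O(\theta))$. Given $w$, the isometry
$Q:\R^J\to\hat w^\perp$ is uniformly distributed. Take an independent Wishart matrix $H$ with
$|R|-1$ degrees of freedom and an independent standard Gaussian vector $g_0\in\R^J$. Then
$G=QH^{1/2}+\hat wg_0^\top$ is standard Gaussian given $w$, and
\[
W_{JR}v=\langle\hat w,v\rangle z+\Gamma H^{-1/2}\big(G^\top v-\langle\hat w,v\rangle g_0\big).
\]
W.h.p. $\Gamma H^{-1/2}=\sigma(I+O(\theta))$ and $\sigma\norm{g_0}\le C\theta$. By the usual
bound on the norms of Gaussian submatrices, w.h.p. $\sigma\norm{G^\top v}\le C\theta\norm v$
for all $s$-sparse $v$. For such $v$, (\ref{flat}) gives
$|\langle\hat w,v\rangle|\le C\theta\sqrt\eta\,\norm v$. Thus
$\norm{W_{JR}v-\sigma G^\top v}\le C\theta^2\norm v$. It remains to use (\ref{Theta}) and to
multiply the columns of $G$ by the signs $\varsigma_j$, which depend only on $w$.
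\end{proof}

Put $s_0=\lceil(1-\varepsilon/2)s\rceil$ and $s_1=\lfloor\varepsilon s/5\rfloor$. Let $I_1$
consist of the first $s_1$ elements of $R$, and let
\[
\mathcal C=\{z\in\R^J:\ z(j)\ge\kappa\sqrt{s_0}\ \text{ for all }j\in J\}.
\]
The exact value of the threshold enters in the next lemma.

\begin{lemma}\label{second}
W.h.p. there is a set $I_0\subseteq R\setminus I_1$ of size $s_0$ with
$\dist(G^\top\one_{I_0},\mathcal C)\le s/L^3$.
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{arcsin}
1+\tfrac2\pi\arcsin t\le2^t\qquad(0\le t\le1).
\end{equation}
The Taylor coefficients of $\arcsin$ are nonnegative, so $\arcsin t\le t+(\pi/2-1)t^3$.
Hence $\frac{2}{\pi t}\arcsin t\le1-0.36(1-t^2)$. The function $(2^t-1)/t$ is at least
$\log2$. It is also convex, with slope $2\log2-1<0.39$ at $t=1$, so it is at least
$1-0.39(1-t)$. The first of these lower bounds proves (\ref{arcsin}) for $t\le0.1$, and the
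second for $t\ge0.1$.

Let $g,g'$ be standard Gaussian variables with correlation $t\in[0,1]$. The derivative of
$\mathbb P(g\ge\kappa,g'\ge\kappa)$ in $t$ is their joint density at $(\kappa,\kappa)$, which
is at most $1/(2\pi\sqrt{1-t^2})$. With $\lambda=(2p_\kappa)^{-2}\ge1$, Bernoulli's
inequality and (\ref{arcsin}) give
\begin{equation}\label{pair}
p_\kappa^{-2}\,\mathbb P(g\ge\kappa,g'\ge\kappa)\le1+\lambda\tfrac2\pi\arcsin t\le2^{\lambda t}.
\end{equation}

Condition on $w$, and choose $s_0$ disjoint groups of size $\ell=\lfloor N/(2s)\rfloor$ in
$R\setminus I_1$. Let $I$ range over the sets with exactly one element from each group, and
let $X$ count those with $G^\top\one_I\in\mathcal C$. The size $Y$ of the intersection of two
independent uniformly chosen such sets is binomial with parameters $s_0$ and $1/\ell$. By
(\ref{pair}),
\[
\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\mathbb E\,2^{\lambda mY/s_0}
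\le\exp\big(s_0\,2^{\lambda m/s_0}/\ell\big).
\]
By (\ref{small}) and the choice of $\kappa$, we have
$\lambda m/s_0\le(1-\varepsilon/4)\log_2(eN/s)$. So the exponent is at most
$CsN^{-\alpha\varepsilon/4}\le s/L^7$, and $\mathbb P(X>0)\ge\exp(-s/L^7)$.

The function $V(G)=\min_I\dist(G^\top\one_I,\mathcal C)$ is $\sqrt s$-Lipschitz in the
Frobenius norm. By Gaussian concentration, each of the events $\pm(V-\mathbb EV)\ge t$ has
probability at most $e^{-t^2/(2s)}$. As $V=0$ when $X>0$, the lower tail gives
$\mathbb EV\le\sqrt2\,sL^{-7/2}$. The upper tail then gives $V\le s/L^3$ w.h.p.
\end{proof}

A single violated inequality could release the iteration, so an approximate solution is not
enough. We repair it with the nonzero entries which have been kept in reserve.

\begin{lemma}\label{trap}
W.h.p. there is $v\in\R^R$ with exactly $s-1$ nonzero entries, each of modulus at least
$N^{-2}$, such that $\sqrt s/2\le\norm v\le2\sqrt s$ and $\gap(x_\infty[v])\ge3\eta/2$.
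\end{lemma}
\begin{proof}
We shall use that $\theta^2\sqrt s\le C\theta L\sigma s=o(\sigma s/L^2)$. Let $\mathcal K$ be
the set of unit vectors $z\in\R^J$ with $\norm z_1\le\sqrt s/L$. By Lemma 2.1 of
[Plan and Vershynin, 2014\cite{PV14}], for a standard Gaussian vector $g\in\R^J$,
\[
\mathbb E\sup_{z\in\mathcal K}\Big|\,\norm{(Gz)_{I_1}}_1-s_1\sqrt{2/\pi}\,\Big|
\le4\sqrt{s_1}\;\mathbb E\sup_{z\in\mathcal K}|\langle g,z\rangle|\le Cs/\sqrt L .
\]
By Markov's inequality and Lemma~\ref{Zlemma}, w.h.p.
$\norm{(Z^\top z)_{I_1}}_1\ge\sigma s_1/2$ on $\mathcal K$. Therefore
\[
\norm z\le\frac2{\sigma s_1}\norm{(Z^\top z)_{I_1}}_1+\frac L{\sqrt s}\norm z_1
\qquad\text{for all }z\in\R^J .
\]
This is an inequality between support functions. It says that the Euclidean unit ball is
contained in $\frac2{\sigma s_1}Z([-1,1]^{I_1})+\frac L{\sqrt s}[-1,1]^J$. In particular,
\begin{equation}\label{kashin}
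\text{if }\norm z\le\sigma s/L^2,\text{ there is }a\in[-1,1]^{I_1}\text{ with }
\norm{Za-z}_\infty\le\sigma\sqrt s/L .
\end{equation}

Let $\mathcal U$ be the convex hull of the $s_1$-sparse vectors in $\R^R$ of norm at most
$4\theta\sqrt s$. Given $(a,u)\in[-1,1]^{I_1}\times\mathcal U$, put $v=\one_{I_0}+a+u$. By
(\ref{Theta}) and convexity, $\snorm{\Theta u}\le8\theta^2\sqrt s$ and
$\snorm{\Theta v}\le4\theta\sqrt s$. Define $u'\in\R^R$ by
\[
u'(i)=-\sign\big((\Theta v)(i)\big)\,\big(|(\Theta v)(i)|-1\big)_+ .
\]
By (\ref{count}), $u'$ has at most $16\theta^2s\le s_1$ nonzero entries. Thus
$\norm{u'}\le4\theta\sqrt s$ and $u'\in\mathcal U$. Next, Lemmas~\ref{Zlemma}
and~\ref{second} give
\[
\dist\big(Z(\one_{I_0}+u),\sigma\mathcal C\big)\le\sigma s/L^3+C\theta^2\sqrt s\le\sigma s/L^2 .
\]
By the choice of $c_0$, we have
$\kappa\sigma\sqrt{s_0}-\sigma\sqrt s/L\ge\kappa\sigma\sqrt s/2\ge4\eta$. So (\ref{kashin})
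shows that the convex set
\[
\mathcal D(u)=\{a'\in[-1,1]^{I_1}:\ \text{all entries of }Z(\one_{I_0}+a'+u)\text{ are at least }4\eta\}
\]
is nonempty.

The correspondence $(a,u)\mapsto\mathcal D(u)\times\{u'\}$ maps a compact convex set into
itself, and it has a closed graph and nonempty convex values. By Kakutani's theorem it has a
fixed point. The corresponding $v$ has at most $s_0+2s_1\le s-1$ nonzero entries, and
$\sqrt{s_0}-4\theta\sqrt s\le\norm v\le(1+4\theta)\sqrt s$. All entries of $Zv$ are at least
$4\eta$. Since $u=u'$, we have $\norm{(u+\Theta v)_R}_\infty\le1$, and hence
$\norm{(v+\Theta v)_R}_\infty\le2$. By (\ref{limit}), $\gap(x_\infty[v])\ge2\eta$.

Finally, change at most $s-1$ entries of $v$, each by at most $N^{-2}$, so that exactly $s-1$
entries are nonzero and each has modulus at least $N^{-2}$. By (\ref{Theta}), this moves
$x_\infty[v]$ by at most $2N^{-3/2}=o(\eta)$.
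\end{proof}

It remains to put the large entry and the small entries together.

\begin{theorem}\label{below}
Let $A$ be Gaussian and assume (\ref{standing}) and (\ref{small}). W.h.p. there is a vector
$\xs$, depending on $A$, with exactly $s$ nonzero entries and dynamic range at most $N^{10}$,
for which Algorithm 1 selects the same set $S_k=S$ for all $k\ge1$, and $S$ contains exactly
one element of the support of $\xs$. In particular, neither $y_k$ nor $x_k$ converges to
$\xs$.
\end{theorem}
\begin{proof}
Take $v$ from Lemma~\ref{trap} and let $\xs=\bfe+N^{-8}v$. Then
$x_k[\xs]=x_k[\bfe]+N^{-8}x_k[v]$, and $\norm{x_k[v]}\le6\sqrt N$ by (\ref{Theta}). We show
that $\gap(x_k[\xs])>0$ for all $k\ge1$.

If $\eta k\le4L$, Lemma~\ref{spike} gives $\gap(x_k[\xs])\ge N^{-6}-12N^{-15/2}>0$. If
$\eta k>4L$, then $\norm{x_k[v]-x_\infty[v]}\le CN^{-3/2}=o(\eta)$, and so
$\gap(x_k[v])\ge\eta$. For $4L<\eta k\le21L$, both summands therefore have a positive gap.
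For $\eta k>21L$ we have $\norm{x_k[\bfe]-\bfe}\le(1-\eta/2)^{k-1}\le N^{-10}$, whence
$\gap(x_k[\xs])\ge\eta N^{-8}-2N^{-10}>0$.

The first entry of $x_k[\bfe]$ is $1-\langle\bfe,(I-P_{SS})^k\bfe\rangle\ge\eta/2$, while its
entries in $R$ have modulus at most $\eta\theta$ by Lemma~\ref{random}(a). Adding
$N^{-8}x_k[v]$ changes these by $o(\eta)$. We conclude that every entry of $x_k[\xs]$ in $S$
has larger modulus than every entry in $R$. By induction on $k$, Algorithm 1 itself produces
$x_k=x_k[\xs]$ and $S_k=S$. Hence $\norm{y_k-\xs}\ge N^{-8}\norm v$ for all $k$. The claim
about $x_k$ follows from $\norm{y_k-\xs}\le2\norm{x_k-\xs}$.
\end{proof}

This proves Theorem~\ref{main}(b).

\section{Remarks on the Threshold}
The bound on $n$ in Theorem~\ref{below} cannot be raised by more than a factor of order
$L^{2/3}$, as the following elementary argument shows. Let $T$ be the support of $\xs$, and
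put $a_k=\norm{(e_k)_{T^c}}$ and $b_k=\norm{(e_k)_T}$. Since
$|T\setminus S_{k+1}|\le|S_{k+1}\setminus T|$, formula (\ref{step}) gives
\[
a_{k+1}\le qa_k+\eta\theta(a_k+b_k),\qquad b_{k+1}\le qb_k+\eta\theta(a_k+b_k)+a_{k+1}.
\]
So each step multiplies $a_k+\eta b_k/4$ by at most $1-3\eta/4+8\theta$. This factor is at
most $1-\eta/4$ once $n^3\ge CN^2mL$. For a guess below the threshold, that holds when
$n\ge CN^{2/3}s^{1/3}L^{2/3}$.

The threshold comes from asking one matrix to serve all supports. If the support is fixed
before $A$ is drawn, Theorem~\ref{above} with $|\mathcal T|=1$ shows that, under
(\ref{standing}), any guess $s_g\ge s(\log\log N)^2$ recovers all vectors of polynomial
dynamic range on that support. The factor $n/N$ in the rate has the right order, since
Lemma~\ref{shadow} gives $\norm{e_k}\ge\frac12(1-n/N)^k\norm{\xs}$ for $k\le K$.

For vectors of unrestricted dynamic range, Theorem~\ref{above} gives the relative accuracy
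$N^{-(\log N)/30}$, but not exact recovery. We have also not treated a random initial point.
We leave open whether $\log_2\binom Ns$ remains the threshold in these two settings.

\end{document}
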